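# Provably Robust Multi-bit Watermarking from Next-Token Prediction of the Original Text

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-bit watermark lets the provider of a large language model (LLM) trace a text to the user who requested it. Robustness proofs usually count token edits, so they say little about paraphrasing or translation. We give a guarantee that does not refer to the form of the attack. Our extractor consults a *reverse model*, which is any next-token predictor of the original text given the attacked text. The *evidence* in a passage is the number of bits by which the reverse model predicts it better than the LLM did.

We construct a distortion-free watermark for $T$-token texts that recovers a $b$-bit message in time $4^D\,\mathrm{poly}(T)$, without the LLM or the prompt, whenever disjoint passages hold $b+\varepsilon T$ bits of evidence. Each passage must have $O(T/\log T)$ tokens and is charged $D+O(\log T)$ bits. Its running evidence, net of a small per-token charge, must never fall by more than $D$.

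With the exact posterior as the reverse model, extraction takes polynomial time and the payload is optimal among distortion-free watermarks, up to $O(\varepsilon T)$ bits, in two cases. In the first, the posterior has logarithmic memory. In the second, the LLM is known and the text consists of at least $C\log T$ independent, equally long pieces, each attacked separately in an arbitrary way. With $o(\log T)$ pieces, we show that every attack-independent watermark of linear payload needs $2^{T^{1-o(1)}}$ posterior queries on some attack that preserves almost all information.

The results are asymptotic, for a fixed vocabulary and fixed $\varepsilon$. They assume an ideal hash function and an attacker who sees one response but not the key.

## 1 Introduction

In content source tracing, a provider embeds a user ID into each generated text. When a harmful text surfaces, the provider extracts the ID, although the text may have been rewritten in the meantime.

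Qu et al. [1] observed a tension between accuracy and extraction time in this task. Testing all $2^b$ messages [9, 10] is accurate but slow, while decoding bits separately [11] is fast but unreliable. They balance the two with pseudo-randomly assigned message segments and a Reed–Solomon code. They also derive a robustness bound under edit distance.

**Limitations of existing guarantees.** The hardest attack in the experiments of [1] is paraphrasing, and an edit bound does not explain what happens there. A paraphrase may change most tokens while retaining much information about the original wording. Exhaustive search can exploit this information. To our knowledge, it was not known when an efficient extractor can do so.

**Goals.** We want one embedding, fixed before the attack is known, that preserves the distribution of the text. Its payload should match the information that survives the attack. Extraction should take polynomial time.

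**Our work.** We reduce extraction to predicting the original text from the attacked text. The predictor is used as a black box. It may be inaccurate, it may have a long context, and it may be trained after the attack has been observed. A better predictor therefore improves the guarantee for texts that have already been released.

Our contributions, in the model of Section 3, are as follows.

- **A guarantee for general attacks.** Extraction succeeds when passages of bounded length, in which the running evidence has no deep dip, hold enough evidence in total (Theorem 4.1). An explicit predictor covers worst-case edits combined with cut-and-paste, for every LLM (Corollary 4.2).
- **Optimal payload.** Given the exact posterior, the same embedding nearly attains the information-theoretic limit in polynomial time. This holds if the posterior has logarithmic memory, or if the LLM is known and the text splits into independent pieces of $O(T/\log T)$ tokens (Theorem 4.3).
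- **Limits on efficient extraction.** For black-box extractors, the length limit $T/\log T$ is optimal up to a constant factor. Beyond it, nearly exhaustive search can be necessary (Theorem 4.4). Without the LLM, the time must also be exponential in the depth of the dips (Proposition 4.5).

## 2 Background and Related Work

### 2.1 Zero-bit watermarking

Kirchenbauer et al. [2] bias generation toward keyed green lists. Aaronson [3] and Kuditipudi et al. [4] avoid distortion by sampling with keyed exponential variables. We apply their sampler to blocks of tokens. Selection among chunks also appears in [5].

Watermarks built on pseudorandom codes and related tools [6, 7, 8] tolerate substitutions or edits. They remain undetectable across many responses, a property that we do not claim.

### 2.2 Multi-bit watermarking

**Efficient schemes.** The edit bound of [1] treats the removed bigrams as a uniformly random subset. PathMark [12] uses a trellis code and proves distribution preservation and false-positive control. Both evaluate paraphrasing experimentally.

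**Payload limits.** ArcMark [13] determines the capacity for i.i.d. next-token distributions and decodes by searching all messages. Guo et al. [14] study encoders that see a block ahead. He et al. [15] relate rate, distortion and error. Li et al. [16] prove an entropy-rate law for a decoder that holds the prompt. Their positive results under edits need a known or correctly guessed channel, and they leave misspecification open. Theorem 4.1 allows a misspecified reverse model.

**Reverse models.** Rivera Soto et al. [17] train models that invert paraphrasers, as an empirical aid to machine-text detectors.

### 2.3 Background on codes

A Reed–Solomon code [27] encodes $k$ symbols of $\sigma$ bits into $n=k+2t\le 2^\sigma$ symbols. It corrects any $t$ symbol errors in polynomial time.

Bauwens and Zimand [18] give shared-randomness codes for very general channels, with efficient decoding in the memoryless case. Shuval and Tal [19] give efficient universal codes for forgetful hidden Markov processes.

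We borrow several known ideas:

- Staggered successive decoding comes from Foschini [20] and from Hassani and Urbanke [21].
- Beam search over a hashed state comes from spinal codes [22].
- Jacobs and Berlekamp [23] showed that noise bursts govern the cost of sequential decoding.
- Li and Anantharam [24] reweight an exponential race by a second distribution.
- Our rule for combining searches is a form of expert tracking [25].

## 3 Problem Formulation

### 3.1 Problem definition

Fix a vocabulary $V$ with $|V|\ge2$ and a constant $\varepsilon\in(0,1)$. Logarithms are binary. Asymptotic notation refers to $T\to\infty$ and may hide dependence on $V$ and $\varepsilon$.

An LLM and a prompt define an arbitrary distribution $P$ on $V^T$. We split a text into $m=T/\ell$ *blocks* of $\ell$ tokens, where $\ell$ is a constant that divides $T$. We write $x=(x_1,\dots,x_m)$ for the blocks and $A=|V|^\ell$ for the number of possible blocks.

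**Definition 3.1 (Watermark).** The keyed function *Embedding* maps $P$ and a message $M\in\{0,1\}^b$ to a text $X$. An *attack* is any randomized map from $X$ to a finite string $Y$. The keyed function *Extraction* maps $Y$ to a message or to $\bot$.

**Definition 3.2 (Reverse and forward models).** A *reverse model* gives, for each string $y$ and start position $a$, a distribution $Q_a(\cdot\mid y)$ on blocks $a,\dots,m$. A *forward model* gives such distributions $\hat P_a$ without $y$. Extraction queries their next-token probabilities. The forward model is optional and is uniform by default.

**Assumption 1.** The keyed hash is ideal: its values at distinct inputs are independent and have the distributions we specify. The attack and the two models may depend on $P$, $M$ and $X$, but have no other access to the key. A hash evaluation, a model query and an operation on real numbers each cost one step.

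### 3.2 Design goals

**No distortion.** For every $P$ and $M$, the text $X$ has law $P$ over the random key.

**Robustness.** Extraction returns $M$ whenever enough information about $X$ survives in $Y$.

**Soundness.** Extraction returns $\bot$ on texts unrelated to the key.

**Efficiency.** Both functions take time polynomial in $T$, even when $b$ is linear in $T$.

## 4 Methodology

### 4.1 Design insights

#### 4.1.1 Insights from previous works

Segment assignment [1] is fast because a token can be scored once a single short segment is guessed. A reverse model breaks this property. Its prediction for a block depends on the earlier blocks of the *original* text, and recovering those requires other segments.

Decoding from left to right respects this dependence. However, it ties each segment to one place in the text, and the attacker can destroy that place.

#### 4.1.2 Key ideas of our design

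We divide the text into $\Theta(\log T)$ consecutive *lanes* and decode them in parallel. Each lane advances from left to right after a secret random delay. At every step, each active lane has the context it needs. The current positions also form a random sample of the text, so every step receives close to the average amount of evidence.

Within a lane, a beam search tracks candidates for the original text. The hash depends on a short state that summarizes the preceding blocks. Once a candidate goes wrong, it sees fresh hash values and loses the support of the watermark. The state is short enough to guess, so the search can restart after a destroyed region.

### 4.2 Design details

**Parameters.** The inputs are $T$, a payload $b\le T\log|V|$ and an integer $D\ge0$. Put $\kappa=1+\ln(1+A)$ and $\gamma=\log(3\kappa)$. Choose $\ell$ so that
$$\gamma+\log 3\le\varepsilon\ell/4. \tag{1}$$
This is possible because $\gamma=O(\log\ell)$. With the constant $C\ge1$ from Lemma A.3, set
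$$\delta=\frac1{\lceil32\varepsilon^{-1}\log|V|\rceil},\qquad K=\lceil C\log T\rceil,\qquad w=\lceil m/K\rceil,\qquad L=w/\delta,$$
$$c=\frac{\varepsilon}{8C\log|V|},\qquad \sigma=\lceil2\log\log T\rceil,\qquad B=2^DT^8,\qquad S=ABT^4 .$$

For each block position $i$ and each value $v\in\{0,1\}^\sigma$, the hash defines a *table* $\mathsf T_{i,v}$. It has one entry for each state $s\in[S]$ and block $z\in V^\ell$. The entry consists of $\mathrm{clock}(s,z)\sim\mathrm{Exp}(1)$ and an independent uniform state $\mathrm{next}(s,z)\in[S]$.

**Design of the *Embedding* function.**

*Step I: assign blocks.* Divide the positions into $K$ lanes of $w$ consecutive blocks; the final lanes may be shorter. For each lane, the hash selects a uniform delay $o\in\{0,\dots,L-1\}$ and a uniform *column* in $[n]$, with $n$ as in Step II. The $j$-th block of the lane belongs to that column and to *stage* $j+o$.

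*Step II: encode.* Put
$$b'=\max\{b,\lceil\varepsilon T/8\rceil\},\qquad k=\Big\lceil\frac{b'}{(L-w)\sigma}\Big\rceil,\qquad t=\lceil\delta k\rceil,\qquad n=k+2t .$$
Pad $M$ with zeros and split it into $L-w$ strings of $k$ symbols. Encode each string with the Reed–Solomon code, and give one codeword to each *data stage* $w+1,\dots,L$. All other stages get the zero word. Let $v_i$ be the symbol at the stage and column of block $i$.

*Step III: generate.* Start with $s_0=1$. For $i=1,\dots,m$, use table $\mathsf T_{i,v_i}$ to set
$$X_i=\arg\min_z\frac{\mathrm{clock}(s_{i-1},z)}{P(z\mid X_{<i})},\qquad s_i=\mathrm{next}(s_{i-1},X_i).$$

**Design of the *Extraction* function.** We first describe how to score a lane, given one table for each of its blocks. Define
$$g(u)=\frac1{\kappa\,(u+1/A)} .$$

*Step I: search.* For every start $a$ in the lane and every initial state in $[S]$, run the two searches below. Each maintains *paths*, which are candidate sequences of blocks with a weight and a state. Each starts with the empty path, of weight 1. Appending $z$ to a path in state $s$ changes its state to $\mathrm{next}(s,z)$.

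- *Beam search.* Append every block $z$ to every path, and multiply the weight by $Q_a(z\mid\text{path},y)\,g(\mathrm{clock}(s,z))$. Keep the $B$ heaviest paths.
- *Replay.* Append only the block $z$ that minimizes $\mathrm{clock}(s,z)/\hat P_a(z\mid\text{path})$. Multiply the weight by $Q_a(z\mid\text{path},y)/(\hat P_a(z\mid\text{path})+1/A)$.

Let $Z_{a,i}$ be the total retained weight after block $i$, averaged over the $2S$ searches that start at $a$. Thus $Z_{a,a-1}=1$.

*Step II: combine.* Set $R=1$ just before the lane begins. Within the lane, define
$$R_i=\frac{R_{i-1}}3+\sum_{a\le i}3^{-(i-a+1)}R_{a-1}Z_{a,i},\qquad \lambda_i=\frac{R_i}{R_{i-1}} . \tag{2}$$
The *gain* of a message $M'$ is $G(M')=\sum_{i=1}^m\log\lambda_i$, computed with the tables that $M'$ selects.

*Step III: decode.* Process the stages in increasing order. When block $i$ is reached, the tables of the earlier blocks in its lane have already been chosen. Let $\lambda_i(v)$ be the value of $\lambda_i$ under table $\mathsf T_{i,v}$.

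In a data stage, choose for each column the value $v$ that maximizes $\prod_i\lambda_i(v)$ over the blocks of that stage and column. Apply Reed–Solomon decoding, and continue with the tables of the decoded codeword. In every other stage, use $v=0$.

Return the resulting message $M'$ if all stages decode and $G(M')\ge b+\varepsilon T/2$. Otherwise return $\bot$.

### 4.3 Theoretical robustness analysis

**Definition 4.1 (Evidence and dip).** For $a\le i$, let
$$e_a(i)=\log\frac{Q_a(X_i\mid X_a,\dots,X_{i-1},Y)}{P(X_i\mid X_{<i})}.$$
A *passage* is an interval $J=[a,a']$ of blocks. Its *evidence* and *dip* are
$$\mathrm{ev}(J)=\sum_{i\in J}e_a(i),\qquad \mathrm{dip}(J)=\max_{a\le j\le i\le a'}\ \sum_{u=j}^i\big(\gamma-e_a(u)\big).$$
The passage is *replayable* if $\hat P_a(\cdot\mid X_a,\dots,X_{i-1})=P(\cdot\mid X_{<i})$ for all $i\in J$.

**Definition 4.2 (Usable evidence).** A passage is *usable* if it has at most $cT/\log T$ tokens, and it either has dip at most $D$ or is replayable. Let
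$$\mathrm{Ev}_D=\max\ \sum_J\big(\mathrm{ev}(J)-D-16\log T\big),$$
where the maximum is over families of disjoint usable passages.

**Theorem 4.1.** Under Assumption 1, the following hold for all sufficiently large $T$, all $b\le T\log|V|$ and all integers $D\ge0$.

(a) The text $X$ has law $P$, and Embedding makes $O(T)$ queries to the LLM.

(b) Extraction takes $4^DT^{O(1)}$ steps. The exponent is an absolute constant.

(c) If the input text and the models are independent of the key, Extraction returns $\bot$ with probability at least $1-2^{-\varepsilon T/2}$.

(d) For every LLM, message, attack and pair of models,
$$\Pr\big[\mathrm{Ev}_D\ge b+\varepsilon T\ \text{ and }\ \mathrm{Extraction}(Y)\ne M\big]\le1/T .$$

The proof is in Appendix A. The extractor is not told which passages are usable.

To interpret the bound, let $p(\cdot\mid Y)$ be the posterior law of $X$. For a fixed passage $J$ starting at $a$ and a fixed reverse model,
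$$\mathbb E\,\mathrm{ev}(J)=I(X_J;Y\mid X_{<a})-\mathbb E\,\mathrm{KL}\big(p(X_J\mid X_{<a},Y)\,\big\|\,Q_a(X_J\mid Y)\big).$$
An imperfect reverse model thus costs its excess log-loss.

Steady prediction gives small dips. Suppose the $e_a(i)$ are bounded by a constant and their conditional means exceed $\gamma$ by a constant. Azuma's inequality then gives dips of $O(\log T)$ with high probability, however much of the passage the predictor reads.

For edits, no training is needed.

**Corollary 4.2 (Edits and cut-and-paste).** Let $1\le\eta,\nu\le T$ be integers and let $N$ be polynomial in $T$. The attacker cuts $X$ into at most $\nu$ pieces and makes at most $\eta$ token insertions, deletions and substitutions in total. The attacker then places the pieces anywhere, in any order, in a document of at most $N$ tokens.

There are an explicit polynomial-time reverse model and $D=O(\log T)$ such that, for every $P$ and except with probability $2/T$, extraction succeeds whenever
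$$\log\frac1{P(X)}\ \ge\ b+\eta\log\frac{6e|V|T}{\eta}+\nu\log\frac{eT(N+1)}{\nu}+2\varepsilon T .$$

### 4.4 Optimality analysis

Fix $P$ and an attack that does not depend on the message. Define the *information density* and the *memory* of an outcome by
$$\imath=\log\frac{p(X\mid Y)}{P(X)},\qquad \mu=\max_a\ \log\frac{p(X\mid Y)}{p(X_{<a}\mid Y)\,p(X_{\ge a}\mid Y)} .$$
The mean of $\imath$ is the mutual information $I(X;Y)$.

**Theorem 4.3 (Optimal payload).** Let $M$ be uniform and $D\le T/\log^2T$.

(a) Every distortion-free watermark fails with probability at least $\Pr[\imath\le b-\log T]-1/T$. This holds even if it is designed for $P$ and the attack and has unlimited time.

(b) With the reverse model $Q_a=p(X_{\ge a}\mid Y)$ and no forward model, our watermark fails with probability at most
$$\Pr[\imath<b+2\varepsilon T]+\Pr[3\mu+51\log T>D]+2/T .$$

(c) Suppose the blocks split into fixed consecutive pieces of at most $cT/\log T$ tokens each. Suppose the pieces are independent under $P$ and also given $Y$. With next-token access to $P$ and to $p(\cdot\mid Y)$, our watermark fails with probability at most $\Pr[\imath<b+2\varepsilon T]+1/T$, even for $D=0$.

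Part (a) is the Verdú–Han converse [26], included for comparison.

Part (b) gives polynomial time whenever $\mu=O(\log T)$ with high probability. This includes every probabilistic automaton attacked by a probabilistic transducer, provided the numbers of states and the output length are polynomial.

Part (c) covers independent responses to known prompts that are rewritten separately. It places no restriction on the LLM or the rewriting within a response. Appendix B proves Theorem 4.3 and Corollary 4.2.

Part (c) needs a number of pieces of order $\log T$. This requirement is inherent.

**Theorem 4.4 (Long passages force enumeration).** Fix $\varepsilon\in(0,1)$ and $\zeta\in(0,1/4)$. Let $P$ be uniform on $\{0,1\}^T$, and split the text into $K$ equal pieces, where $K$ is any divisor of $T$ with
$$K\le\frac{\zeta\log T}{\log(2/\varepsilon)} .$$
Consider any watermark with $b\ge T^{1-\zeta/2}$ that is fixed before the attack. Suppose its extractor learns about the attack only from $Y$ and from at most $2^{T^{1-3\zeta}}$ next-token queries to $p(\cdot\mid Y)$.

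For large $T$, there is an attack that acts on each piece separately and always has $\imath\ge(1-\varepsilon)T$, under which a uniform message is recovered with probability at most $6/T$.

Enumeration does succeed against this attack when $b\le(1-\varepsilon)T-\log T$. One gives each message an independent random text and tests which of these texts has positive posterior probability.

**Proposition 4.5 (Dips force exponential time).** Let $V=\{0,1\}$ and $D\le T/\log^2T$. Consider any distortion-free watermark whose extractor receives only the key, $Y$ and $q$ queries to the reverse model. There are an LLM, an attack and a reverse model with $\mathrm{Ev}_D\ge T-o(T)$ for which a uniform message is recovered with probability at most $2^{-b}+q\,2^{\ell-D/2}$.

Both lower bounds are proved in Appendix C.

## 5 Conclusion

One distortion-free watermark converts prediction of the original text into payload, whatever form the attack takes. The conversion is efficient for passages of up to order $T/\log T$ tokens with logarithmic dips. For black-box extraction, neither restriction can be removed in general.

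The construction is theoretical, and we report no experiments. Embedding examines $|V|^\ell$ blocks at each step, and the extraction polynomial has a large degree. We do not treat attackers who collect many responses under one key. How much evidence a trained model can recover from a given paraphraser is an empirical question.

## Appendix A. Proof of Theorem 4.1

**Proof sketch.** Wrong tables give multipliers $\lambda_i$ of mean at most 1 (Lemma A.1). The correct tables turn evidence into gain (Lemma A.2). The random delays spread this gain evenly over the data stages (Lemma A.3).

**Setup.** Fix $M$, and regard the choice of models as part of $Y$. Call $\mathsf T_{i,v_i}$ the *true table* of block $i$.

Whatever the delays and columns are, the true tables are i.i.d., and $X$ is a function of them. Hence the true tables, $X$ and $Y$ are jointly independent of the delays and columns. Given all of these, the other tables are still independent with their original law. We call such tables *fresh*.

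Put $p_i=P(X_i\mid X_{<i})$ and $\theta_i=\mathrm{clock}(s_{i-1},X_i)/p_i$. Given the earlier true tables, the standard properties of exponential variables give:

- $X_i$ has law $P(\cdot\mid X_{<i})$, and $\theta_i$ is an independent $\mathrm{Exp}(1)$ variable.
- Given $X_i$ and $\theta_i$, the variables $\mathrm{clock}(s_{i-1},z)-\theta_iP(z\mid X_{<i})$ for $z\ne X_i$ are i.i.d. $\mathrm{Exp}(1)$.

So $X\sim P$. Each block needs at most $A$ queries, which proves (a).

For (b), each of the $m$ blocks is tried with $2^\sigma$ values in at most $2mS$ searches. Each search forms at most $BA$ extensions per block. The product is $4^DT^{O(1)}$.

**Lemma A.1.** For every $y$ and all earlier tables, $1/3\le\lambda_i\le A$. If the table at block $i$ is fresh, then $\mathbb E\lambda_i\le1$.

*Proof.* We have $g\le A$, and
$$\kappa\int_0^\infty g(u)e^{-u}\,du\le\int_0^1\frac{du}{u+1/A}+1=\kappa .$$
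So a beam step multiplies the total weight by at most $A$, and by at most 1 in expectation.

A replay step also multiplies the weight by at most $A$. Under a fresh table it picks $z$ with probability $\hat P_a(z\mid\text{path})$, so its factor has mean at most $\sum_zQ_a(z\mid\text{path},y)=1$. Thus $Z_{a,i}\le AZ_{a,i-1}$ and $\mathbb EZ_{a,i}\le Z_{a,i-1}$.

Now replace each $Z_{a,i}$ in (2) by $Z_{a,i-1}$. The term $a=i$ becomes $R_{i-1}/3$, and the terms $a<i$ sum to at most $R_{i-1}/3$. Both upper bounds follow. The first term of (2) gives the lower bound. ∎

In the setting of (c), the lemma gives $\mathbb E\,2^{G(M')}\le1$ for every fixed $M'$. Markov's inequality and a union bound over $2^b$ messages prove (c).

**Lemma A.2.** With probability at least $1-3T^{-2}$, we have $G(M)\ge\mathrm{Ev}_D-\varepsilon T/2$.

*Proof.* All searches in this proof use the true tables.

*The weight of the true path.* Let $\xi_i=\theta_i+1+1/(Ap_i)$. Given the earlier true tables, $\mathbb E[1/p_i]\le A$, so $\mathbb E\xi_i\le3$. Apply the maximal inequality for nonnegative supermartingales from each start $j$. Except with probability $T^{-2}$,
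$$\prod_{u=j}^i(\xi_u/3)\le T^3\quad\text{for all }j\le i. \tag{3}$$

For a start $a$, the *true path* follows $X_a,X_{a+1},\dots$ from state $s_{a-1}$. Its beam factor at block $u$ is
$$\phi_a(u)=\frac{2^{e_a(u)}p_u}{\kappa(\theta_up_u+1/A)}\ge\frac{2^{e_a(u)}}{\kappa\xi_u}.$$
Under (3), therefore,
$$\prod_{u=j}^i\phi_a(u)\ge T^{-3}\,2^{\sum_{u=j}^i(e_a(u)-\gamma)} . \tag{4}$$

On a replayable passage, the replay from $s_{a-1}$ follows the true path. Its factor is $2^{e_a(u)}p_u/(p_u+1/A)\ge2^{e_a(u)}/\xi_u$, so it obeys the same bound.

*The true path stays in the beam.* Condition on $\mathcal G=(X,Y,\theta_1,\dots,\theta_m,s_1,\dots,s_m)$ and assume (3). Call $(s_{i-1},X_i)$ the *true entry* of table $i$.

Later generation depends on table $i$ only through $X_i$ and $s_i$. So, given $\mathcal G$, all other entries are independent. Their next states are uniform, and their clocks are $\mathrm{Exp}(1)$ variables plus nonnegative shifts. Since $g$ is decreasing, each of them has $\mathbb E\,g(\mathrm{clock})\le1$.

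Fix $a$, and consider all paths from state $s_{a-1}$, whether or not the beam retains them. Call a path *detached* if it differs from $X$ somewhere and, from the first difference onward, its state after each block $u$ differs from $s_u$. After block $i$, let $\Phi_i$ be the total weight of the detached paths and let $\psi_i$ be the weight of the true path. The value $\psi_i$ is determined by $\mathcal G$.

A detached path extends either a detached path or the true path. In both cases it uses an entry other than the true entry. Hence
$$\mathbb E[\Phi_i\mid\mathcal G]\le\mathbb E[\Phi_{i-1}\mid\mathcal G]+\psi_{i-1},\qquad\text{so}\qquad \mathbb E[\Phi_i\mid\mathcal G]\le\sum_{j=a}^i\psi_{j-1}.$$

Suppose $[a,i]$ lies in one lane and has dip at most $D$. By (4), $\psi_i>0$ and $\psi_{j-1}\le T^32^D\psi_i$ for $a\le j\le i$. Each of the following events then has probability at most $T^{-4}$.

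1. $\Phi_i\ge B\psi_i$. Markov's inequality bounds its probability by $T^42^D/B$.
2. At block $i$, the beam uses an entry other than the true entry whose next state is $s_i$. The earlier tables determine the at most $BA$ entries used, so the probability is at most $BA/S$.

Except with probability $2T^{-2}$, neither event occurs for any such pair $(a,i)$.

In that case we argue by induction on $i$ that the beam consists of the true path and some detached paths. Since event 2 fails, every extension is true or detached. Since event 1 fails, fewer than $B$ detached paths are as heavy as the true path. So the true path is retained.

*Adding up.* We have shown that every usable passage $J=[a,a']$ inside one lane satisfies
$$\log Z_{a,a'}\ge\mathrm{ev}(J)-\gamma|J|-3\log T-\log(2S)\ge\mathrm{ev}(J)-\gamma|J|-D-16\log T .$$
By (2), $R_{a'}\ge3^{-|J|}R_{a-1}Z_{a,a'}$. Every block outside the chosen passages has $\lambda_i\ge1/3$. So for any disjoint passages inside lanes,
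$$G(M)\ge\sum_J\log Z_{a,a'}-m\log3 .$$

Take a family that attains $\mathrm{Ev}_D$. At most $K$ of its passages cross a lane boundary. For each of these, (4) and $\phi_a\le A$ give $\mathrm{ev}(J)-\gamma|J|-3\log T\le|J|\log A$. Dropping them loses at most
$$K\cdot\frac{cT}{\log T}\cdot\log|V|\le\varepsilon T/4 .$$
Finally, $(\gamma+\log3)m\le\varepsilon T/4$ by (1). ∎

**Lemma A.3.** If $C=C(V,\varepsilon)$ is large enough, then
$$\Pr\big[G(M)\ge b+\varepsilon T/2\ \text{ and }\ \mathrm{Extraction}(Y)\ne M\big]\le T^{-2}.$$

*Proof.* Since $b'\ge\varepsilon T/8$, we have $k=\Omega(K/\sigma)\to\infty$. Therefore
$$Ln\sigma\le\frac{1+2\delta+o(1)}{1-\delta}\,b'\le(1+4\delta)b'\le b+3\varepsilon T/8 . \tag{5}$$
In particular, $n=O(K/\sigma)=o(K)$. So $n\le2^\sigma$ and the Reed–Solomon code exists.

Condition on the true tables and $Y$. This fixes the true multipliers $\lambda_i$ and the gain $G(M)$. Assume $G(M)\ge b+\varepsilon T/2$. The delays and columns are still independent and uniform.

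Fix a data stage and a set $U$ of $t+1$ columns. Let $H$ be the sum of $\log\lambda_i$ over the blocks in that stage and those columns. Every block lies there with probability exactly $(t+1)/(Ln)$. By (5),
$$\mathbb EH\ge(t+1)\sigma+\Delta,\qquad\text{where}\quad \Delta=\frac{(t+1)\,\varepsilon T}{8Ln}\ge\frac{\varepsilon\delta^2\ell K}{32}.$$
The last inequality uses $t/n\ge\delta/2$ and $T/L\ge\delta\ell K/2$.

Each lane contributes at most one block to the stage. So $H$ is a sum of $K$ independent terms in $[-\log3,\log A]$. Hoeffding's inequality gives
$$\Pr\big[H<(t+1)\sigma+\Delta/2\big]\le\exp\Big(-\frac{\Delta^2}{2K\log^2(3A)}\Big). \tag{6}$$

Now also condition on the delays and columns. Choose a wrong value $v$ for each column in $U$. Form the product of $\lambda_i(v)$ over the same blocks, using the true tables in all earlier stages.

These blocks lie in different lanes and use independent fresh tables. By Lemma A.1, the product has mean at most 1. There are at most $2^{(t+1)\sigma}$ choices of wrong values. So, except with probability $2^{-\Delta/2}$, all of these products are smaller than $2^{(t+1)\sigma+\Delta/2}$.

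At the first data stage that is not decoded correctly, at least $t+1$ columns have a wrong value that scores at least as high as the true value. For such a set $U$, one of the two exceptional events must occur.

Each event has probability at most $2^{-\alpha K}$, where $\alpha>0$ depends only on $V$ and $\varepsilon$. The union bound over stages and sets is $2L\,2^n2^{-\alpha K}$. This is at most $T^{-2}$ for $C\ge4/\alpha$ and large $T$. If all stages are decoded correctly, $M$ passes the final test. ∎

Lemmas A.2 and A.3 prove (d), since $4T^{-2}\le1/T$.

## Appendix B. Proofs of Theorem 4.3 and Corollary 4.2

Both results follow by cutting the text at its deep dips. Discarding a dip pays for most of the cost of restarting after it.

**Lemma B.1.** Let $0\le\rho\le D\le T/\log^2T$. Suppose the real numbers $f(1),\dots,f(m)$ satisfy
$$\sum_{u=j}^ie_a(u)\ge\sum_{u=j}^if(u)-\rho\quad\text{for all }a\le j\le i. \tag{7}$$
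Then there are $r\ge0$ disjoint intervals, on each of which $f-\gamma$ sums to less than $-(D-\rho)$, such that
$$\mathrm{Ev}_D\ge\sum_{u=1}^mf(u)-\gamma m-r(2\rho+16\log T)-o(T).$$

*Proof.* Scan from the left. Stop at the first $i$ for which some interval $[j,i]$ in the current scan has $\sum_{u=j}^i(f(u)-\gamma)<-(D-\rho)$. Discard $[j,i]$ and begin a new scan at $i+1$.

If $r$ intervals are discarded, at most $r+1$ runs remain. On every subinterval of a run, $f-\gamma$ sums to at least $-(D-\rho)$.

Cut the runs into $r+O(\log T)$ passages within the length limit. By (7), each passage $J$ has dip at most $D$, and $\mathrm{ev}(J)\ge\sum_Jf-\rho$.

The sum of $f$ over the retained blocks is at least $\sum_{u=1}^m(f(u)-\gamma)+r(D-\rho)$. Subtract $\rho+D+16\log T$ for each passage. The $O(\log T)$ additional passages cost $o(T)$ in total, which gives the claim. ∎

**Proof of Theorem 4.3(a).** Let $W(y\mid x)$ be the attack and $P_Y$ the law of $Y$. If $\imath\le b-\log T$, then $W(y\mid x)\le2^bP_Y(y)/T$. So for each key, the probability of this event together with correct extraction is at most
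$$\sum_{M}2^{-b}\sum_y\frac{2^bP_Y(y)}T\,\Pr[\mathrm{Extraction}(y)=M]\le\frac1T .$$
Average over the key and use $X\sim P$. ∎

**Proof of Theorem 4.3(b).** Take $f=e_1$, so that $\sum_uf(u)=\imath$.

Given $X_{<j}$ and $Y$, both $\prod_{u=j}^i2^{-f(u)}$ and $\prod_{u=j}^i2^{e_a(u)-f(u)}$ are likelihood ratios with the true conditional law in the denominator. Each has mean at most 1. By Markov's inequality and a union bound, except with probability $1/T$, every interval sum of $f$ and of every $f-e_a$ is at least $-5\log T$.

The definition of memory gives $\sum_{u=a}^m(f(u)-e_a(u))\le\mu$. Removing the parts before $j$ and after $i$ proves (7) with $\rho=\mu+10\log T$.

Suppose $D\ge3\mu+51\log T=3\rho+21\log T$. Each interval $I$ from Lemma B.1 satisfies
$$\gamma|I|>D-\rho-5\log T\ge2\rho+16\log T .$$
The intervals are disjoint, so $r(2\rho+16\log T)\le\gamma m$. Hence
$$\mathrm{Ev}_D\ge\imath-2\gamma m-o(T)\ge\imath-\varepsilon T,$$
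and Theorem 4.1(d) applies. ∎

*The finite-state example.* At a cut $a$, let $\Sigma$ record the states of the automaton and the transducer and the number of output tokens so far. It takes polynomially many values.

Given $Y$ and $\Sigma$, the two sides of the cut are independent. Given $Y$, the mean of the ratio in the definition of $\mu$ is $1+\chi^2$, where $\chi^2$ compares the joint law of the two sides with the product of its marginals. By data processing, this is at most the same quantity for the pair $(\Sigma,\Sigma)$, which is the number of values of $\Sigma$. Markov's inequality and a union bound give $\mu=O(\log T)$ with probability at least $1-1/T$.

**Proof of Theorem 4.3(c).** Merge adjacent pieces greedily into $O(\log T)$ passages within the length limit.

Both $P$ and the posterior are products over these passages. So their next-token probabilities inside a passage can be obtained after any prefix of positive probability. Use them as the forward and reverse models.

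Every passage is then replayable, and the evidence sums to $\imath$. Thus $\mathrm{Ev}_D\ge\imath-o(T)$, and Theorem 4.1(d) applies. ∎

**Proof of Corollary 4.2.** Let $Q_a$ be the output law of the following automaton, started at block $a$. It holds a pointer in $\{1,\dots,|y|+1\}$, initially 1.

- Before each block, it resets the pointer uniformly with probability $1/2$.
- Before each token, it jumps to a uniform position with probability $\nu/T$.
- It then takes steps until it emits a token. With probability $T/(T+\eta)$, a step copies the token under the pointer and advances. Otherwise it does one of three things, with equal probability: it advances without emitting, it emits a uniform token and advances, or it emits a uniform token and stays.

At position $|y|+1$, advancing has no effect and copying emits a fixed token. The forward algorithm computes the next-token probabilities in polynomial time.

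The attack determines a run that produces $X$ without resets. It has at most $T$ copy steps and at most $\eta$ other steps. By adding jumps to the current position, we may assume it has exactly $\nu$ jumps.

Let $\pi_i$ be the probability of this run's choices in block $i$. Using $(1-\nu/T)^{T-\nu}\ge e^{-\nu}$ and $(T/(T+\eta))^T\ge e^{-\eta}$, we get
$$\prod_i\pi_i\ge2^{-m}\Big(\frac{\nu}{eT(N+1)}\Big)^{\nu}\Big(\frac{\eta}{6e|V|T}\Big)^{\eta}.$$

Put $f(i)=\log(\pi_i/p_i)$. After any history, the automaton can join this run at the start of a block by resetting to the right position. So (7) holds with $\rho=\log(N+1)$. The hypothesis and (1) give
$$\sum_u(f(u)-\gamma)\ge b+2\varepsilon T-(1+\gamma)m\ge b+7\varepsilon T/4 .$$

This sum is nonnegative, and $f(i)\le\log(1/p_i)$. So the intervals from Lemma B.1 satisfy $r(D-\rho)\le\log(1/P(X))$. Except with probability $|V|^{-T}$, the right side is at most $2T\log|V|$. Choose
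$$D=\big\lceil\rho+8\varepsilon^{-1}(2\rho+16\log T)\log|V|\big\rceil .$$
Then $r(2\rho+16\log T)\le\varepsilon T/4$, so $\mathrm{Ev}_D\ge b+\varepsilon T$. Theorem 4.1(d) completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.4

**Proof sketch.** The attack erases a few stretches of each piece and masks the rest with a function of the preceding original text. The extractor can pass an erased stretch only by guessing it. With few pieces, all of them are soon blocked at once by stretches that cannot be guessed. Everything learned up to that point has a short description.

**The attack.** Divide each piece into $N=\lceil T^{2\zeta}\rceil$ nonempty *cells* of at most $u=\lceil T/(KN)\rceil$ bits. Write $X_{k,j}$ for cell $j$ of piece $k$.

Let $\Lambda$ contain each cell independently with probability $\varepsilon/2$. Let $F$ be a random function that maps a piece index and a sequence of initial cells to a string as long as the next cell. The attack outputs
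$$Y_{k,j}=\begin{cases}\text{an erasure mark},&(k,j)\in\Lambda,\\ X_{k,j}\oplus F(k,X_{k,<j}),&\text{otherwise.}\end{cases}$$

For fixed $F$ and $\Lambda$, the posterior chooses the erased cells uniformly and computes the others. So $\imath$ equals the number of unerased bits.

A posterior query can be answered with at most $T$ evaluations of $F$. It therefore suffices to consider an extractor that knows $\Lambda$ and makes at most $q=T\,2^{T^{1-3\zeta}}$ queries to $F$. Fix the key. Then $M$ is uniform, and $(M,X)$ is independent of $(F,\Lambda)$.

**A revealing process.** A *configuration* $\omega$ lists values for the first $j_k$ cells of each piece $k$. Let $E_\omega$ be the event that $X$ agrees with $\omega$.

Put $h=qT(N+1)^K$. For an unfinished piece $k$, call a value $z$ *heavy* if
$$\Pr[X_{k,j_k+1}=z\mid E_\omega]\ge1/h .$$
There are at most $h$ heavy values for each $\omega$ and $k$.

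Start with the empty configuration, and repeatedly apply the first rule that is applicable.

1. If the next cell of some piece has a heavy value, reveal it in the first such piece.
2. If some next cells are not in $\Lambda$, reveal all of them.
3. Stop.

Let $\omega^*$ be the final configuration. In every unfinished piece, the next cell is erased and its value is not heavy.

**The final configuration has a short description.** Fix $X$. The process inspects $\Lambda$ only when it tries rule 2. At that moment, each next cell is either known to be erased or has never been inspected.

So the process stops there with conditional probability at least $(\varepsilon/2)^K\ge T^{-\zeta}$. Except with probability $1/T$, rule 2 is used at most $r=\lceil T^\zeta\ln T\rceil$ times.

For fixed $\Lambda$, let $\Omega$ be the set of final configurations that can be reached within this limit. There are at most $KN$ revealing steps. A use of rule 1 is described by a piece and a heavy value, and a use of rule 2 by at most $Ku$ bits. Therefore
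$$\log|\Omega|\le KN\log(Kh+2)+Kur=O(T^{1-\zeta}\log T). \tag{8}$$

**The extractor learns nothing else.** We may sample the experiment as follows. Draw the unerased cells of $Y$ uniformly, and draw an independent random function $F_0$. Obtain $F$ from $F_0$ by setting
$$F(k,X_{k,<j})=Y_{k,j}\oplus X_{k,j}\quad\text{for all }(k,j)\notin\Lambda .$$

Let $F_\omega$ be the function obtained by making these changes only for $j\le j_k$, using the values listed in $\omega$.

Fix $\Lambda$, $Y$, $F_0$ and the extractor's coins. These are independent of $(M,X)$. The run of the extractor with oracle $F_\omega$ now depends only on $\omega$.

The cell after $\omega^*$ in each unfinished piece is erased. So $F$ and $F_{\omega^*}$ differ only at inputs that contain the true value of such a cell in its position. The runs with these two oracles agree unless the run with $F_{\omega^*}$ makes such a query, which we call a *hit*.

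A hit guesses a value that is not heavy. Hence, for each $\omega$,
$$\Pr[\omega^*=\omega\text{ and a hit occurs}]\le q\Pr[E_\omega]/h .$$
For each tuple $(j_1,\dots,j_K)$, the events $E_\omega$ partition the sample space. So $\sum_\omega\Pr[E_\omega]=(N+1)^K$, and a hit has probability at most $1/T$.

The runs with $\omega\in\Omega$ produce at most $|\Omega|$ different messages. By (8) and $b\ge T^{1-\zeta/2}$, the success probability averaged over $F$ and $\Lambda$ is at most
$$2/T+|\Omega|\,2^{-b}\le3/T .$$

This holds for every key, and so also on average over the key. By Markov's inequality, at most $\varepsilon T$ bits are erased with probability at least $1/2$. Some pair $(F,\Lambda)$ with this property has success probability at most $6/T$. ∎

### C.2 Proof of Proposition 4.5

Divide the text into $O(\log T)$ passages of $\Theta(T/\log T)$ tokens each, within the length limit. Let $d=\lfloor D/(2\ell)\rfloor$. Draw a uniform *header* $h$ of $d$ blocks and a random function $F$.

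- The LLM begins every passage with $h$ and continues with a uniformly random body.
- For passage $k$, the attack outputs $Y_k=\text{body}_k\oplus F(k,h)$.
- From the start of passage $k$, the reverse model draws a uniform header $h'$ and then predicts $Y_k\oplus F(k,h')$. From all other starts it is uniform.

Each header block has evidence $-\ell$, and each body block has evidence $\ell$. Every passage therefore has dip at most $d(\ell+\gamma)\le D$, and
$$\mathrm{Ev}_D\ge T-O\big((D+\log T)\log T\big)=T-o(T).$$

Now run the extractor with the values $F(\cdot,h)$ in its oracle replaced by fresh random values. Its whole view is then independent of $(M,h)$. It outputs $M$ with probability at most $2^{-b}$, and it queries the header $h$ with probability at most $q\,2^{-d\ell}\le q\,2^{\ell-D/2}$.

Unless it makes such a query, this run agrees with the real one. Averaging gives a fixed pair $(h,F)$ with the stated bound. ∎
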